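# Hardness of learning conjunctions of two modulo functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arbitrary conjunctions of modulo p functions are learnable in polynomial time with equivalence queries when p is a fixed prime. We ask how many functions can be conjoined when the modulus is composite. Under a subexponential learning with errors assumption, conjunctions of just two modulo 6 functions are not learnable in polynomial time, whatever the hypothesis class. The same holds for every even modulus that is not a power of 2. The proof rests on an unconditional result: every symmetric Boolean function of ν variables is the exclusive-or of a function of degree $\tilde O(\nu^{0.9})$ modulo 2 and a function of degree $\tilde O(\nu^{0.9})$ modulo 3. We also treat single modulo functions with arbitrary accepting sets.

*Keywords:* Learning with queries; Modulo functions; Polynomials modulo composites; Learning with errors

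## 1. Introduction

Fix an integer $m\ge2$. The *modulo m function* $M_w:Z_m^n\to\{0,1\}$ with weight vector $w\in Z_m^n$ vanishes exactly at the points $x$ with $w\cdot x\equiv0 \bmod m$. We write $\mathcal C^n_{m,k}$ for the class of conjunctions of at most $k$ such functions.

A single modulo $m$ function, or any disjunction of them, is the complement of a subgroup and can be learned in polynomial time [8,11]. Bertoni, Cesa-Bianchi and Fiorino [5] proved that arbitrary conjunctions can also be learned when $m$ is prime. What survives of their theorem for other moduli? The first case is $\mathcal C^n_{6,2}$, whose negative examples form a union of two subgroups of index at most 6. The halving algorithm [15] learns this class with $O(n)$ queries, so only the running time is in question.

In this paper we show that this first case is already hard, assuming that learning with errors (LWE) in dimension λ cannot be solved in time $2^{\tilde O(\lambda^{0.9})}$. Here $\tilde O$ hides polylogarithmic factors. For even $m$ it follows that $\mathcal C^n_{m,k}$ is learnable in polynomial time if and only if $k=1$ or $m$ is a prime power. For odd $m$ we obtain the same classification when $k\neq2$. We do not settle $k=2$ for odd $m$ that are not prime powers.

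The closest earlier statement we know is a conjecture of Boneh et al. [7], that a rounded inner product modulo 6 is pseudorandom on uniform examples. We know of no earlier derivation of the hardness of their functions, or of $\mathcal C^n_{6,2}$, from a standard assumption. Section 4 gives one for their functions too, on a nonuniform distribution. Our reduction follows the method of Kearns and Valiant [13], as applied to Regev's cryptosystem [16] by Klivans and Sherstov [14]. Subexponential or stronger lattice assumptions have been used for other classes in [18,19].

The new ingredient is a representation of symmetric functions. Barrington, Beigel and Rudich [3] observed that the weight of a Boolean vector is determined by its residues modulo a power of 2 and a power of 3, and that these have low degree modulo 2 and modulo 3, respectively. Each residue, however, takes many values, and we can afford only one bit from each prime. Symmetric polynomials cannot achieve this in general: they need linear degree to represent Majority modulo 6, even weakly [6]. We achieve it with nonsymmetric polynomials. To our knowledge, this gives the first sublinear bound on the weak degree of Majority modulo 6.

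We use the equivalence query model [2,15]. The learner repeatedly proposes a hypothesis, which may be any Boolean circuit, and receives a point where it differs from the target, until there is none. A class is *polynomial time learnable* if the total time is polynomial in $n$. Such a learner yields a polynomial time *PAC learner* [2]: from random labelled examples under any distribution, it finds with probability at least 9/10 a circuit of error at most 1/10. Our negative results hold for PAC learners as well.

## 2. Main result

Given λ, let ρ be the least prime above $\lambda^2$ and let $\alpha=1/(\lambda\log^2\lambda)$. An *LWE sample* with secret $s\in Z_\rho^\lambda$ is a pair $(u,\,u\cdot s+e)\in Z_\rho^{\lambda+1}$. Here $u$ is uniform, and $e$ is the integer nearest to a centred normal variable of standard deviation $\alpha\rho/\sqrt{2\pi}$.

An algorithm that reads polynomially many pairs *solves LWE* if, for all large λ and all $s$, its acceptance probability on independent LWE samples exceeds that on uniform pairs by at least 1/4. The *LWE assumption* says that no randomized algorithm solves LWE in time $2^{\tilde O(\lambda^{0.9})}$. It follows from the corresponding worst-case assumption on lattices.

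**Theorem 1** (see [16], Theorem 1.1 and Section 4). *If LWE can be solved in time $\tau(\lambda)$, then a quantum algorithm approximates GapSVP and SIVP on every λ-dimensional lattice within a factor $\tilde O(\lambda^2)$, in time polynomial in λ and $\tau(\lambda)$.*

An *L-count function* is a function $F:\{0,1\}^\nu\to\{0,1\}$ of the form

$$F(z)=h\Big(\sum_{i\in S_1}z_i,\ \dots,\ \sum_{i\in S_L}z_i\Big).$$

It is given by the sets $S_1,\dots,S_L\subseteq\{1,\dots,\nu\}$ and the table of $h$. Throughout, ν is large and $L=O(\log\nu)$.

We say that a family of classes $\mathcal T_n$ *encodes count functions* if, for all such ν and $L$, there are $n=2^{\tilde O(\nu^{0.9})}$, targets $T_z\in\mathcal T_n$ and a map $F\mapsto x_F\in\{0,1\}^n$, computable in time $2^{\tilde O(\nu^{0.9})}$, such that

$$T_z(x_F)=F(z)\quad\text{for all } z\in\{0,1\}^\nu \text{ and all $L$-count functions } F. \tag{1}$$

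The map may use a random string, chosen once for all $F$. In that case (1) must hold with probability $1-o(1)$.

**Fact 2.** *Under the LWE assumption, a family that encodes count functions has no polynomial time PAC learner.*

**Proof.** Put $L=\lceil\log_2\rho\rceil$, $\nu=\lambda L$ and $K=2(\lambda+1)L$. Read $z\in\{0,1\}^\nu$ as the binary expansion of a vector $s(z)\in Z_\rho^\lambda$. For $(u,v)\in Z_\rho^{\lambda+1}$, let $F_{u,v}(z)$ be 0 if $v-u\cdot s(z)$ is congruent to an integer of absolute value below $\rho/4$, and 1 otherwise.

We have $u\cdot s(z)\equiv\sum_i\omega_iz_i$ for suitable integers $0\le\omega_i<\rho$. Taking $S_j$ to be the set of $i$ for which the $j$th binary digit of $\omega_i$ is 1 shows that $F_{u,v}$ is an $L$-count function.

Given pairs $(u_i,v_i)$, $i=1,\dots,K$, we generate labelled examples by Regev's encryption. Choose $y\in\{0,1\}$ and $r\in\{0,1\}^K$ uniformly, set

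$$(u,v)=\sum_i r_i(u_i,v_i)+(0,\,y\lfloor\rho/2\rfloor),$$

and output $x_{F_{u,v}}$ with label $y$. Run the supposed learner on such examples, using the hypothesis 0 if it fails to return a circuit in time. Accept if the hypothesis is correct on one further example. This takes time $2^{\tilde O(\lambda^{0.9})}$.

Suppose the pairs are LWE samples with secret $s(z)$ and errors $e_i$. The expectation of $\sum_i|e_i|$ is $O(K\alpha\rho)=o(\rho)$, so this sum is below $\rho/8$ with probability $1-o(1)$. Then $F_{u,v}(z)=y$ for every $y$ and $r$, and by (1) all examples are labelled by $T_z$. We accept with probability at least $0.81-o(1)$.

Suppose instead that the pairs are uniform. The maps $r\mapsto\sum_ir_i(u_i,v_i)$ form a universal hash family. By the leftover hash lemma [12], the statistical distance of the sum from uniform, averaged over the pairs, is at most $(\rho^{\lambda+1}2^{-K})^{1/2}=o(1)$. The last label is therefore predicted with probability at most $1/2+o(1)$. Thus we have solved LWE. □

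We can now state the main result.

**Theorem 3.** *Fix $m\ge2$ and $k\ge1$.*

(a) *If $k=1$ or $m$ is a prime power, then $\mathcal C^n_{m,k}$ is polynomial time learnable with equivalence queries.*

(b) *Suppose that $m$ is not a prime power, and that $k\ge2$ if $m$ is even and $k\ge3$ if $m$ is odd. Under the LWE assumption, $\mathcal C^n_{m,k}$ is not polynomial time learnable, with equivalence queries or in the PAC model. This holds even for Boolean examples and $\{0,1\}$-valued weight vectors with disjoint supports.*

Let $p$ be a prime and φ a map from $\{0,1\}^\nu$ to a finite set. Define $\deg_p\varphi$ as the least $d$ such that the indicator of each level set of φ is computed by a polynomial of degree at most $d$ over $Z_p$. Every $Z_p$-valued function of φ is then a polynomial of degree at most $d$. Part (b) rests on the following theorem, proved in Section 3.

**Theorem 4** (Splitting theorem). *Fix distinct primes $p$ and $q$. There is $d=d(\nu,L)=\tilde O(\nu^{0.9})$ such that, for every $L$-count function $F$, there are $f,g:\{0,1\}^\nu\to Z_p$ with*

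$$F\equiv f-g \bmod p,\qquad \deg_p f\le d,\qquad \deg_q g\le d .$$

*The values $f(z)$ and $g(z)$ can be computed from $F$ and $z$ in time $2^{\tilde O(\nu^{0.3})}$, using a random string that works for all $F$ with probability $1-o(1)$.*

We will use three standard rules for degrees.

**Fact 5.**

(i) *If ψ is determined by $\varphi_1,\dots,\varphi_r$, then $\deg_p\psi\le\sum_i\deg_p\varphi_i$. If on each level set of φ the map ψ is determined by at most $t$ maps with $\deg_p\le e$, which may depend on the level set, then $\deg_p\psi\le\deg_p\varphi+te$.*

(ii) *A map depending on $e$ variables has $\deg_p\le e$. A polynomial of degree $e$ over $Z_p$ has $\deg_p\le(p-1)e$.*

(iii) *If $P$ is a power of $p$ and $y_1,\dots,y_r$ are Boolean functions with $\deg_p\le e$, then $\deg_p(\sum_iy_i \bmod P)\le(P-1)e$.*

**Proof.** For (i), write each indicator as a sum of products of indicators. Part (ii) follows from interpolation and Fermat's little theorem. For (iii), Lucas' theorem shows that the functions $c\mapsto\binom cj \bmod p$, $0\le j<P$, have period $P$. Their values at $0,\dots,P-1$ form a unitriangular matrix, so they span all functions $Z_P\to Z_p$. Finally, $\binom{y_1+\dots+y_r}{j}$ is the $j$th elementary symmetric polynomial in the $y_i$. □

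Part (a) of Theorem 3 needs only known tools, namely linearization [5] and nested differences [10]; see [9] for related algorithms. We give a version that also serves in Section 4.

Call a subset of $Z_m^n$ *basic* if it is defined by any number of conditions $(w\cdot x \bmod P)\in D$, where in each condition $P$ is a prime power dividing $m$ and $D\subseteq Z_P$. A chain $Z_m^n=T_0\supseteq T_1\supseteq\dots\supseteq T_r$ *computes* the function that maps $x$ to the parity of the largest $j$ with $x\in T_j$.

**Lemma 6.** *For fixed $m$ and $r$, the functions computed by such chains of basic sets are polynomial time learnable with $O(n^{m-1})$ equivalence queries.*

**Proof.** Write each coordinate of $x$ in unary, and let $\mu(x)$ list the monomials of degree less than $m$ in the resulting bits. For $X\subseteq Z_m^n$, let $\mathrm{cl}(X)$ be the set of $x$ such that $\mu(x)$ lies in the $Z_p$-span of $\mu(X)$ for every prime $p\mid m$. This is a closure operator, and membership is decided by Gaussian elimination. By Fact 5(iii), each basic condition is a homogeneous linear equation in $\mu(x)$ over some $Z_p$. Hence a basic set containing $X$ contains $\mathrm{cl}(X)$.

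The learner stores all counterexamples with their correct labels, and sets $H_0=Z_m^n$. For $j=1,\dots,r$, it lets $X_j$ be the set of stored points in $H_{j-1}$ with label $j \bmod 2$, and sets $H_j=\mathrm{cl}(X_j)$. Its hypothesis is the function computed by this chain.

A point of $T_{j-1}$ with label $j\bmod 2$ lies in $T_j$, so $H_j\subseteq T_j$ by induction. In particular, no counterexample lies in $H_r$. A counterexample in $H_{j-1}\setminus H_j$ has label $j\bmod2$. It joins $X_j$ and increases the dimension of one of its spans, and no $X_i$ shrinks. The dimensions sum to $O(n^{m-1})$. □

**Proof of Theorem 3.** If $m$ is a prime power, the positive examples of a conjunction form a basic set. For any $m$, the function $M_w$ is computed by the chain with $T_1=Z_m^n$ and $T_2=\{x:w\cdot x\equiv0\}$. So (a) follows from Lemma 6.

For (b), let $p$ be the least prime factor of $m$ and let $q$ be another. Choose a colouring $\chi:Z_p\to\{1,\dots,k\}$ with $\chi(c)\neq\chi(c+1)$ for all $c$. Two colours suffice if $p=2$, and three otherwise. Given $F$, take $f,g$ from Theorem 4. Then $F(z)=0$ if and only if $\chi(f(z))=\chi(g(z))$. Writing $[\,\cdot\,]$ for an indicator, put

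$$R_j(z)=\frac mp\,[\chi(f(z))\ne j]+\frac mq\,[\chi(g(z))\neq j]\ \bmod m,\qquad j=1,\dots,k .$$

The first indicator matters only modulo $p$, and the second only modulo $q$. Thus $R_j$ is a multilinear polynomial of degree at most $d$ over $Z_m$. Since $m/p+m/q<m$, it vanishes exactly when both indicators do. Therefore

$$F(z)=1\iff R_j(z)\not\equiv0 \bmod m\ \text{ for all } j=1,\dots,k. \tag{2}$$

Let $x_F$ be the concatenation of the coefficient vectors of $R_1,\dots,R_k$, each of length at most $(\nu+1)^d$. Möbius inversion computes these coefficients from the values of $R_j$ at points of weight at most $d$, in time $2^{\tilde O(\nu^{0.9})}$.

Let $w_j(z)$ contain, in its $j$th block, the values at $z$ of the monomials of degree at most $d$, and zeros elsewhere. Then $w_j(z)\cdot x_F=R_j(z)$. By (2), the target $T_z=M_{w_1(z)}\wedge\dots\wedge M_{w_k(z)}$ satisfies (1).

Finally, replace each coordinate of $x_F$ by $m-1$ bits that sum to it, and repeat the corresponding weights. The examples become Boolean, and the weight vectors remain Boolean with disjoint supports. Fact 2 completes the proof. □

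If LWE requires time $2^{\lambda^{1-o(1)}}$, the same proof excludes learning in time $\exp((\log n)^\gamma)$ for every $\gamma<10/9$.

## 3. Splitting count functions

We write $F$ as a long sum modulo $p$. Each term is a function of low degree for both primes, multiplied by a coefficient. The coefficients depend on a quantity $B$ that has low degree for $q$ only. To obtain $f$, we replace $B$ by an estimate of low degree for $p$, using an independent estimate in each term. At every input only a few estimates are wrong, and which ones they are can be decided in low degree for $q$. So $f-F$ has low degree for $q$.

Let $P$ be the least power of $p$ above $\nu^{0.6}$, and $Q$ the least power of $q$ above $\nu^{0.4}$. Then $PQ>\nu$, and $Q\le P$ for large ν. Put

$$\kappa=\lceil\nu^{0.3}\rceil,\qquad \ell=\lceil\nu^{0.5}\rceil,\qquad t=\lceil\ell/\kappa\rceil+1=O(\nu^{0.2}).$$

Partition the variables in two ways: into blocks $I_1,\dots,I_\kappa$ of size at most $\lceil\nu/\kappa\rceil$, and into blocks $J_1,\dots,J_\ell$ of size at most $\lceil\nu/\ell\rceil$. For a block $I$, let $C_I(z)$ be the vector of the $L$ sums $\sum_{i\in I\cap S_j}z_i$, $j=1,\dots,L$. Define

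$$a(z)=(C_{I_j}(z) \bmod P)_{j\le\kappa}\in(Z_P^L)^\kappa,\qquad b(z)=(C_{J_j}(z)\bmod Q)_{j\le \ell}\in(Z_Q^L)^\ell .$$

By Fact 5,

$$\deg_p a\le\kappa LP=\tilde O(\nu^{0.9}),\qquad \deg_q b\le\ell LQ=\tilde O(\nu^{0.9}). \tag{3}$$

For $b\in(Z_Q^L)^\ell$, let $B(b)=\sum_jb_j\in Z_Q^L$. By the Chinese remainder theorem, $a(z)$ and $B(b(z))$ determine the $L$ arguments of $h$. Hence

$$F(z)=H\big(a(z),B(b(z))\big),$$

where $H$ reconstructs these arguments and applies $h$. We set $H=0$ when a reconstructed argument is out of range.

Let Θ be the set of triples $\theta=(a^*,v,\varepsilon)$ in $(Z_P^L)^\kappa\times Z_q^\kappa\times\{0,1\}$. Its size is $W=2q^\kappa P^{L\kappa}=2^{\tilde O(\nu^{0.3})}$. Define

$$\varphi_\theta(a)=\Big[\sum_{j=1}^\kappa v_j\,[a_j\ne a_j^*]\equiv\varepsilon \bmod q\Big],\qquad c_\theta(\beta)=(-1)^\varepsilon q^{-\kappa}H(a^*,\beta)\in Z_p .$$

At $a=a(z)$, the $j$th summand depends only on the variables in $I_j$. So Fact 5(ii) gives

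$$\deg_q\varphi_\theta(a(z))\le(q-1)\lceil\nu/\kappa\rceil=O(\nu^{0.7}). \tag{4}$$

The next lemma is a form of the classical fact that sums modulo $p$ of modulo $q$ gates compute every function (see [4]).

**Lemma 7.** *For all $a$ and β we have $H(a,\beta)=\sum_{\theta\in\Theta}c_\theta(\beta)\varphi_\theta(a)$ in $Z_p$.*

**Proof.** For $\delta\in Z_q^\kappa$, the sum $\sum_v([v\cdot\delta=0]-[v\cdot\delta=1])$ equals $q^\kappa$ if $\delta=0$, and equals 0 otherwise. Take $\delta_j=[a_j\neq a^*_j]$, multiply by $q^{-\kappa}H(a^*,\beta)$, and sum over $a^*$. □

To estimate $B$ we use recursive sampling, an idea from the probabilistic polynomials for symmetric functions of Srinivasan [17] and of Alman and Williams [1].

**Lemma 8.** *One can sample maps $B_\theta:(Z_Q^L)^\ell\to Z_Q^L$, $\theta\in\Theta$, independently of $F$ and each in time polynomial in ν, with the following properties.*

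(i) *Each $B_\theta$ is computable in polynomial time, and $\deg_pB_\theta(b(z))=\tilde O(\nu^{0.9})$.*

(ii) *With probability at least $1-1/W$, for every $b\in(Z_Q^L)^\ell$ fewer than $t$ indices θ satisfy $B_\theta(b)\neq B(b)$.*

**Proof.** We first construct one random estimate. Write each $b_j$ in binary, using $\Gamma=L\lceil\log_2Q\rceil$ bits. Then $B(b)$ is determined by the Γ integers obtained by summing one bit position over all $j$. Fix a position, and let $y_1,\dots,y_\ell$ be its bits. Put

$$r=\lceil\log_2\ell\rceil,\qquad \Delta=\Big\lceil\sqrt{2\ell\ln\big(2\Gamma(r+1)W^2\big)}\Big\rceil=\tilde O(\nu^{0.4}),$$

and let $P'$ be the least power of $p$ with $P'\ge2\Delta$.

Let $E_0=\{1,\dots,\ell\}$. For $0\le i<r$, obtain $E_{i+1}$ by keeping each element of $E_i$ independently with probability 1/2. Put $\sigma_i=\sum_{j\in E_i}y_j$ for $i\le r$, and $\sigma_{r+1}=0$. Hoeffding's inequality gives

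$$\Pr\big[\,|\sigma_i-2\sigma_{i+1}|\ge\Delta\,\big]\le2e^{-\Delta^2/(2\ell)},\qquad i=0,\dots,r. \tag{5}$$

Indeed, for $i<r$ and given $E_i$, the difference is a sum of at most ℓ independent uniform signs. For $i=r$ it is a sum of at most ℓ independent bits with total mean at most 1, and $2(\Delta-1)^2\ge\Delta^2/2$.

Set $\hat\sigma_{r+1}=0$. For $i=r,\dots,0$, let $\hat\sigma_i$ be the integer congruent to $\sigma_i$ modulo $P'$ in the interval

$$(2\hat\sigma_{i+1}-P'/2,\ 2\hat\sigma_{i+1}+P'/2].$$

If none of the events in (5) occurs, then $\hat\sigma_i=\sigma_i$ for all $i$, by downward induction. Do this for all Γ positions, and compute the estimate of $B(b)$ from the values $\hat\sigma_0$. For each fixed $b$, it is wrong with probability at most $W^{-2}$.

For every choice of the sets $E_i$, the estimate is determined by the $\Gamma(r+1)$ residues $\sigma_i \bmod P'$. At $b=b(z)$, the bit $y_j$ depends only on the variables in $J_j$. By Fact 5, the estimate has $\deg_p$ at most

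$$\Gamma(r+1)P'\lceil\nu/\ell\rceil=\tilde O(\nu^{0.9}).$$

Let the $B_\theta$ be independent estimates of this kind, so that (i) holds. For fixed $b$, the probability that at least $t$ of them are wrong is at most $\binom Wt W^{-2t}\le W^{-t}$. The number of values of $b$ is

$$Q^{L\ell}\le P^{L\ell}\le W^{\ell/\kappa}\le W^{t-1}.$$

A union bound gives (ii). □

**Proof of Theorem 4.** Take maps $B_\theta$ for which the event in Lemma 8(ii) holds. With $a=a(z)$ and $b=b(z)$, define in $Z_p$

$$f(z)=\sum_{\theta\in\Theta}c_\theta(B_\theta(b))\,\varphi_\theta(a),\qquad g(z)=f(z)-F(z).$$

Both are computable in time $2^{\tilde O(\nu^{0.3})}$.

Each term of $f$ is determined by $a$ and $B_\theta(b)$. By (3) and Lemma 8(i), it is a polynomial of degree $\tilde O(\nu^{0.9})$ over $Z_p$. So is the sum, and Fact 5(ii) gives $\deg_pf=\tilde O(\nu^{0.9})$.

By Lemma 7,

$$g(z)=\sum_{\theta:\ B_\theta(b)\neq B(b)}\big(c_\theta(B_\theta(b))-c_\theta(B(b))\big)\,\varphi_\theta(a).$$

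On each level set of $b$, the range of summation and the coefficients are fixed, and there are fewer than $t$ terms. Fact 5(i), applied with the prime $q$, together with (3) and (4) gives

$$\deg_qg\le\deg_qb+t\cdot O(\nu^{0.7})=\tilde O(\nu^{0.9}).$$

All these bounds depend only on ν, $L$, $p$ and $q$. □

A polynomial over $Z_m$ *weakly represents* $F$ if its value at $z$ determines $F(z)$.

**Corollary 9.** *If $m$ is not a prime power, every symmetric Boolean function of ν variables is weakly represented over $Z_m$ in degree $\tilde O(\nu^{0.9})$. For $m=6$, the polynomial can be chosen with values in $\{0,1\}$ where the function is 0, and in $\{3,4\}$ where it is 1.*

**Proof.** Let $p<q$ be prime factors of $m$, and apply Theorem 4 with $L=1$. Regard the values of $g$ as integers in $\{0,\dots,p-1\}$. Chinese remaindering of coefficients gives a polynomial $R$ of degree at most $d$ with $R\equiv f \bmod p$ and $R\equiv g \bmod q$. The value of $(m/pq)R$ modulo $m$ determines $f$ and $g$. For $m=6$, the pairs $(f,g)=(0,0),(1,1),(1,0),(0,1)$ give the values $0,1,3,4$. □

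## 4. Learning with other accepting sets

For $A\subseteq Z_m$, let $\mathcal M^n_A$ be the class of functions $x\mapsto[w\cdot x\in A]$ with $w\in Z_m^n$. Modulo $m$ functions correspond to $A=Z_m\setminus\{0\}$. For other sets $A$, even a single function can be hard to learn.

Let $m=m_1m_2$, where $m_1>1$ is a power of 2 and $m_2>1$ is a power of an odd prime $q$. Identify $Z_m$ with $Z_{m_1}\times Z_{m_2}$. The *rows* of $A$ are the sets $A_u=\{v:(u,v)\in A\}$ for $u\in Z_{m_1}$.

**Corollary 10.** *If the rows of $A$ are linearly ordered by inclusion, then $\mathcal M^n_A$ is polynomial time learnable with equivalence queries. Otherwise, under the LWE assumption, it has no polynomial time PAC learner, even for Boolean weights and examples.*

**Proof.** Suppose that $Z_{m_1}=\{u_1,\dots,u_r\}$ with $A_{u_1}\supseteq\dots\supseteq A_{u_r}$. For $j=1,\dots,r$ put

$$D_{2j-1}=\{u_j,\dots,u_r\}\times A_{u_j},\qquad D_{2j}=\{u_{j+1},\dots,u_r\}\times A_{u_j}.$$

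These sets form a decreasing chain, and $A=\bigcup_j(D_{2j-1}\setminus D_{2j})$. Their preimages under $x\mapsto w\cdot x$ are basic, so Lemma 6 applies.

If two rows are incomparable, there are $u_0,u_1,v_0,v_1$ such that $(u_i,v_j)\in A$ exactly when $i\neq j$. Apply Theorem 4 with $p=2$, so that $F=f\oplus g$. Choose integer polynomials $U,V$ of degree at most $d$ with $U\equiv f \bmod 2$ and $V\equiv g \bmod q$ on $\{0,1\}^\nu$.

Since $f$ and $g$ are Boolean, $U^m\equiv f \bmod m_1$ and $V^m\equiv g \bmod m_2$. Hence $R(z)=(u_{f(z)},v_{g(z)})$ is a polynomial of degree at most $md$ over $Z_m$, and $R(z)\in A$ if and only if $F(z)=1$. As in the proof of Theorem 3, take the coefficients of $R$, written in unary, as the example, and the monomials evaluated at $z$ as the weights. Then $\mathcal M_A^n$ encodes count functions, and Fact 2 applies. □

For $m=6$, the hard accepting sets include $\{0,1\}$ and $\{3,4,5\}$. The latter gives the rounded inner product of [7].
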